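# Conditioning on the Active Set Fails Beyond $\log^2 n$ Base Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sided test (OST) of Kübler, Jitkrittum, Schölkopf and Muandet learns a combination of $d$ base statistics and tests it on the same $n$ observations. Its threshold is a chi quantile whose degrees of freedom equal the size of the learned active set. This threshold is exact for normal statistics, and is otherwise justified by the central limit theorem. We determine how far that justification reaches. Over problems in which the central limit theorem holds at a polynomial rate, the worst-case Type-I error tends to the nominal level if and only if $d=o(\log^2 n)$. It tends to one when $d/\log^2 n\to\infty$. For $d\ge C\log n$, its excess over the level has exact order $\min\{1,\sqrt d/\log n\}$, whether the covariance is known or estimated. The error also tends to one for linear-time MMD with polylogarithmically many characteristic kernels. Adding a vanishing amount of noise restores calibration for polynomially many statistics.

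## 1 Introduction

The power of a two-sample test based on the maximum mean discrepancy (MMD) [2] depends strongly on its kernel, so the kernel is often learned from data. Learning changes the null distribution. Gretton et al. [3] avoid this difficulty by learning on one part of the sample and testing on the rest.

Kübler et al. [1] showed that the split can be dropped. Their OST maximizes a signal-to-noise ratio over a cone of combinations of $d$ base statistics. Given the active set of this optimization, the maximum has a chi distribution. The result is a closed-form threshold that needs neither held-out data nor resampling.

The derivation assumes exact normality and a known covariance. The passage to real statistics uses the central limit theorem with $d$ fixed. Yet the appeal of learning a test is that one can offer it many candidates. The key question is *how many base statistics the closed-form threshold tolerates at sample size $n$*. Normal approximation remains accurate for $d$ up to a power of $n$, and the Wald test inherits this range. One might expect the same of the OST.

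We show that the answer is $\log^2 n$. Below this scale the OST is calibrated for every covariance matrix (Theorem 1). Above it, there are bounded, symmetric base functions for which the OST almost always rejects a true null (Theorem 2). The two bounds match up to constants. A second construction produces the failure with polylogarithmically many positive definite kernels (Theorem 3), and a small randomization removes it (Theorem 4).

## 2 Preliminaries

We fix a level $\alpha\in(0,1)$ and assume $d\ge2$. The letters $c,C$ denote positive constants that depend at most on $\alpha$ and may change between occurrences. We write $\Phi$ for the standard normal CDF, $F_l$ for the CDF of $\chi_l$, and $q_l$ for the $(1-\alpha)$-quantile of $\chi^2_l$. Norms are Euclidean or operator norms, and $\|v\|_N^2:=v^\top N^{-1}v$.

**Base statistics.** Let $z_1,\dots,z_n$ be i.i.d. and let $h=(h_1,\dots,h_d)^\top$ be a vector of base functions. We test $\mathbb E h=0$ against $\mathbb E h\ge0$ using
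$$\tau=\frac1{\sqrt n}\sum_i h(z_i),\qquad \hat\Sigma=\frac1n\sum_i h(z_i)h(z_i)^\top-\frac1n\tau\tau^\top .$$
If the covariance is known, it replaces $\hat\Sigma$. For the linear-time MMD, $z=(X,X',Y,Y')$ consists of two draws from $P$ and two from $Q$. Kernels $k_1,\dots,k_d$ then give
$$h_u(z)=k_u(X,X')+k_u(Y,Y')-k_u(X,Y')-k_u(Y,X').$$

**One-sided test.** We describe Algorithm 1 of [1] in whitened coordinates. Choose $R$ with $R\hat\Sigma R^\top=I$ and put $x=R\tau$. Let $\mathcal C$ be the cone generated by the unit vectors $c_j=Re_j/\|Re_j\|$, and let $\Pi x=\sum_j b_jc_j$ be the projection of $x$ onto $\mathcal C$. The active set is $\mathcal U(x)=\{j:b_j>0\}$, and $l(x)=|\mathcal U(x)|$.

- If $l\ge2$, the OST rejects when $F_l(\|\Pi x\|)>1-\alpha$.
- If $l\le1$, it rejects when some $u$ satisfies $\langle c_u,x\rangle>\psi(V_{uj})$ for all $j\ne u$, where
$$V_{uj}=\frac{\langle c_j-\langle c_u,c_j\rangle c_u,\;x\rangle}{1-\langle c_u,c_j\rangle},\qquad \psi(v)=\Phi^{-1}\big(1-\alpha+\alpha\Phi(v)\big).$$

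The second case is the truncated normal branch of [1]. Since $\psi(v)>v$, only the index maximizing $\langle c_u,x\rangle$ can satisfy its condition. The decision for singular $\hat\Sigma$ plays no role below.

We use two consequences of [1, Theorem 1]. For a fixed cone and standard normal $x$, the OST rejects with probability exactly $\alpha$. Moreover, $\|\Pi x\|\sim\chi_l$ given $l(x)=l\ge2$.

**Regular problems.** We call $(\tau,\hat\Sigma)$ *$\eta$-normal* if there are a deterministic $\Sigma\succ0$ and a coupling with $g\sim\mathcal N(0,I)$ such that, with probability at least $1-\eta$,
$$\|\Sigma^{-1/2}\tau-g\|\le\eta,\qquad \|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\eta. \tag{1}$$
This quantifies the approximation on which [1] relies. We call a problem *regular* if $\mathbb Eh=0$, $\Sigma=\operatorname{Cov}h\succ0$, $\|\Sigma^{-1/2}h\|\le n^{1/3}$ almost surely, and $d\le n^{1/100}$. The exponents are chosen for convenience.

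**Lemma 1.** *For large $n$, every regular problem is $n^{-1/30}$-normal, with known or estimated covariance.*

The proof is in Appendix D.

## 3 Calibration with many base statistics

Under (1), the Wald statistic $\|x\|$ and the statistic $\|\Pi x\|$ are close to their Gaussian counterparts. In particular, the Wald test is asymptotically calibrated, uniformly over regular problems. The danger for the OST lies in the integer $l(x)$, which is a discontinuous function of the data.

### 3.1 Validity below the threshold

Let $\omega=\max_j\Sigma_{jj}(\Sigma^{-1})_{jj}$ be the largest variance inflation factor.

**Theorem 1.** *If $(\tau,\hat\Sigma)$ is $\eta$-normal with $\eta\in(0,1)$, then*
$$\big|\mathbb P(\text{OST rejects})-\alpha\big|\le C\min\Big\{\frac{\sqrt d}{\log(1/\eta)},\;\;4^d\sqrt\eta,\;\;d^2\sqrt{\omega\eta}\Big\}.$$

Appendix A contains the proof. The idea behind the first bound is as follows. If a perturbation of size $\eta$ changes $l$ by $k$, then the Gaussian point lies close to one of at most $4^d$ subspaces of codimension $k$. This is unlikely once $k$ exceeds a multiple of $d/\log(1/\eta)$. Such a change must be compared with the spread $\sqrt d$ of a chi-square variable.

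### 3.2 Failure above the threshold

The logarithmic rate in Theorem 1 cannot be improved.

**Theorem 2.** *Let $n\ge C$ and $C\log n\le d\le n^{1/100}$. There is a regular problem, with $h$ symmetrically distributed and $\|\Sigma^{-1/2}h\|\le d$, such that*
$$\mathbb P(\text{OST rejects})\ \ge\ \Phi\Big(\Phi^{-1}(\alpha)+c\,\frac{\sqrt d}{\log n}\Big)-\frac C{\sqrt d}-\frac C{\log n}. \tag{2}$$
*This holds both with the known and with the estimated covariance.*

The proof, in Appendix B, builds a cone that is almost a half-space but has a finely creased boundary. A Gaussian point rarely projects onto a crease. We place the creases so that integer data do so with constant probability. Each time this happens, one degree of freedom is lost while the statistic hardly changes. The cone needs only $O(\log n)$ inequalities, so $d$ base functions accommodate about $d/\log n$ copies of it.

Lemma 1 and the two theorems give the following.

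**Corollary 1.** *Let $\alpha^*(n,d)$ be the supremum of the Type-I error of the OST over regular problems. For large $n$ and $C\log n\le d\le n^{1/100}$,*
$$c\min\Big\{1,\frac{\sqrt d}{\log n}\Big\}\le\alpha^*(n,d)-\alpha\le C\min\Big\{1,\frac{\sqrt d}{\log n}\Big\}.$$
*For $d\le c\log n$, the excess is at most $n^{-c}$. Along any sequence $d\le n^{1/100}$, we have $\alpha^*\to\alpha$ if and only if $d=o(\log^2n)$, and $\alpha^*\to1$ if $d/\log^2n\to\infty$.*

**Remark 1.** With known covariance, (2) also holds for the conditional chi-squared test of moment inequalities [4, 5]. Cox and Shi suggest that this test should carry over to high dimensions if the moments are approximately normal and the covariance is well estimated [5, arXiv version, Remark (4) after Theorem 2]. These two conditions are not sufficient.

### 3.3 Positive definite kernels

Under the null, linear-time MMD statistics of positive definite kernels are non-negatively correlated. The construction for Theorem 2 does not respect this restriction. The failure nevertheless persists.

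**Theorem 3.** *Let $(\log n)^C\le d\le n^{1/100}$. There are a distribution $P$ on a finite alphabet and $d$ characteristic kernels such that the linear-time MMD problem with $Q=P$ is regular, and the OST with estimated covariance rejects with probability tending to one.*

The proof is in Appendix C.

**Remark 2.** If we ask only that the problem be $2n^{-1/30}$-normal, characteristic kernels attain the sharp bound (2). In that example, positive definiteness comes from a term that the sample almost never sees, so the matrix in (1) is not the population covariance. Theorem 3 uses no such device.

### 3.4 Restoring calibration

**Theorem 4.** *Let $(\tau,\hat\Sigma)$ be $\eta$-normal, let $\zeta=\eta^{1/6}<1$, and let $g'\sim\mathcal N(0,I)$ be independent of the data. Apply the OST to $\hat\Sigma$ and*
$$\tilde\tau=\sqrt{1-\zeta^2}\,\tau+\zeta\,\hat\Sigma^{1/2}g'.$$
*Its Type-I error differs from $\alpha$ by at most $Cd^2\eta^{1/6}$.*

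The randomized test is thus calibrated on regular problems for $d$ up to a power of $n$. In the Gaussian model of [1], randomizing has exactly the effect of multiplying the sample size by $1-\zeta^2$. Appendix D proves Theorem 4 and both remarks.

## 4 Related work

The OST [1] conditions on the active set in order to avoid the mixture weights of the chi-bar-square test [6]. Data-dependent degrees of freedom go back to Bartholomew [7]. Al Mohamad et al. [4] proved their validity for composite Gaussian nulls. The closest result to Theorem 1 is due to Cox and Shi [5], who established uniform asymptotic validity for a fixed number of inequalities. We are not aware of an earlier matching upper and lower bound that is uniform over covariance matrices as this number grows.

For truncated Gaussian pivots in regression [8], Tibshirani et al. [9] proved uniform validity in fixed dimension and gave a counterexample in which the dimension far exceeds the sample size. Tian and Taylor [10] allow growing dimension under conditions on the selection events. In our examples the dimension is polylogarithmic, and the whole vector of statistics is within $n^{-c}$ of a Gaussian. Randomizing to regularize selective inference is an idea of Tian and Taylor [11], which Theorem 4 adapts.

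Our constructions borrow several devices. Describing many facets by repeated folding is due to Ben-Tal and Nemirovski [12], and our folding identity is a form of Yarotsky's approximation of the square [13]. Simulating circuits by linear inequalities is classical [14], as are gcd algorithms based on doubling and subtraction [15]. That active sets can change exponentially often is known from the Lasso path [16]. The additional step here is to align these changes with the values that the data actually take, in a way that survives estimation of the covariance.

## 5 Conclusion

The closed-form threshold of the OST is uniformly valid for $o(\log^2n)$ base statistics and no further. This is a worst-case, asymptotic statement in exact arithmetic. Our examples depend on $n$ and are nearly collinear, as the third bound of Theorem 1 shows they must be for polylogarithmic $d$. We do not claim that standard bandwidth grids fail. For regular problems that come from positive definite kernels, the critical power of $\log n$ is finite and at least two. Its exact value remains open.

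## Broader impact

A threshold that is exact under normality can be badly miscalibrated for data that are very nearly normal. Users who combine many similar statistics can guard against this with the randomization of Theorem 4.

## A Proof of Theorem 1

We first show that $\sqrt l$ is stable around a Gaussian point (Lemma 2). We then show that this makes the decision stable (Lemma 3).

**Notation.** We may assume that $\eta$ is below a small absolute constant, and we put $\varepsilon=6\sqrt\eta$. In this appendix, $c_j,\Pi,\mathcal U,l$ refer to the deterministic cone $\mathcal C=\Sigma^{-1/2}\mathbb R^d_+$. Let $P_{\mathcal U}$ be the orthogonal projector onto $\operatorname{span}\{c_j:j\in\mathcal U\}$, so that $\Pi x=P_{\mathcal U(x)}x$.

**Lemma 2.** *Let $g\sim\mathcal N(0,I)$ and $L=\log(1/(2\varepsilon))$. Each statement below holds simultaneously for all $x$ with $\|x-g\|\le\varepsilon$.*

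*(a) With probability at least $1-d\sqrt{2\varepsilon}$, we have $|\sqrt{l(x)}-\sqrt{l(g)}|\le8\sqrt d/L$.*

*(b) With probability at least $1-\varepsilon\min\{2\cdot4^d,\,d\sqrt\omega\}$, we have $l(x)=l(g)$.*

*Proof.* Since $\Pi$ is 1-Lipschitz,
$$\|(P_{\mathcal U(g)}-P_{\mathcal U(x)})g\|\le\|\Pi g-\Pi x\|+\|P_{\mathcal U(x)}(x-g)\|\le2\varepsilon .$$
Fix two sets with $|\mathcal U|-|\mathcal U'|=k\ge1$. The space $H=\operatorname{ran}P_{\mathcal U}\cap\ker P_{\mathcal U'}$ has dimension at least $k$, and its projector satisfies $P_H(P_{\mathcal U}-P_{\mathcal U'})=P_H$. Hence
$$\mathbb P\big(\|(P_{\mathcal U}-P_{\mathcal U'})g\|\le2\varepsilon\big)\le\mathbb P(\|P_Hg\|\le2\varepsilon)\le e^{-kL}. \tag{3}$$

(a) At most $(ed/j)^{2j}\le e^{4\sqrt{jd}}$ pairs have $|\mathcal U|=j>|\mathcal U'|$. If $\sqrt j-\sqrt{j-k}>8\sqrt d/L$, then $kL\ge8\sqrt{jd}$, and so $e^{4\sqrt{jd}-kL}\le e^{-L/2}$. Summing over $j$ proves (a).

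(b) The first bound is (3) summed over all pairs. For the second, let $\Pi_{-j}$ project onto the cone generated by the $c_i$ with $i\ne j$. Then $j\in\mathcal U(x)$ if and only if $\varphi_j(x):=\langle c_j,x-\Pi_{-j}x\rangle>0$. The function $\varphi_j$ is 1-Lipschitz. Along the normal to $\operatorname{span}\{c_i:i\ne j\}$ it is affine, with slope
$$\operatorname{dist}\big(c_j,\operatorname{span}\{c_i:i\neq j\}\big)=\big(\Sigma_{jj}(\Sigma^{-1})_{jj}\big)^{-1/2}.$$
Thus $\mathbb P(|\varphi_j(g)|\le\varepsilon)\le\varepsilon\sqrt\omega$, and we sum over $j$. ∎

Next we turn a perturbation of the cone into a perturbation of the point. For symmetric $B$ with $\|B^{\pm1}-I\|\le\eta$, define
$$\Gamma(x')=B\,\Pi x'+B^{-1}(x'-\Pi x').$$
The polar cone of $B\mathcal C$ is $B^{-1}\mathcal C^\circ$. By Moreau's decomposition, $\Gamma$ is therefore a bijection, and the projection of $\Gamma(x')$ onto $B\mathcal C$ is $B\,\Pi x'$, with active set $\mathcal U(x')$. The map $\Gamma$ is piecewise linear, and each piece is within $2\eta$ of $I$.

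**Lemma 3.** *Let $g\sim\mathcal N(0,I)$, let $B$ and $x'$ be random, and let $0\le\gamma\le0.4$. Let $\mathcal E$ be the event that*
$$\|B^{\pm1}-I\|\le\eta,\quad\|g\|\le\eta^{-1/2},\quad\|x'-g\|\le\varepsilon,\quad|\sqrt{l(x')}-\sqrt{l(g)}|\le\gamma .$$
*The probability that $\mathcal E$ occurs and the OST decides differently on $(B\mathcal C,\Gamma(x'))$ and on $(\mathcal C,g)$ is at most $C(\gamma+d^2\sqrt\eta)$.*

*Proof.* Since $\gamma<\sqrt2-1$, both tests use the same branch on $\mathcal E$.

*Case $l\ge2$.* By Stirling's bound,
$$0\le F_l(t)-F_{l+1}(t)\le F_l(t)-F_{l+2}(t)=\frac{(t^2/2)^{l/2}e^{-t^2/2}}{(l/2)!}\le\frac1{\sqrt{\pi l}}.$$
Hence $\sup_t|F_l(t)-F_{l'}(t)|\le2|\sqrt l-\sqrt{l'}|$. The chi densities are uniformly bounded. So on $\mathcal E$, the values $F_{l(x')}(\|B\Pi x'\|)$ and $F_{l(g)}(\|\Pi g\|)$ differ by at most $C(\gamma+\sqrt\eta)$. The second value is uniform given $l(g)\ge2$, which proves the bound in this case.

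*Case $l\le1$.* Fix $u\ne j$, and let $(T,Y)$ be the coordinates of $g$ in the Gram–Schmidt frame of $(c_u,c_j)$. The condition for this pair reads
$$T>\psi(\varkappa Y),\qquad\varkappa=\|c_u+c_j\|/\|c_u-c_j\|.$$
Applying Gram–Schmidt to $(Bc_u,Bc_j)$ is the same as applying it to the image of the old frame, so the frame moves by $O(\eta)$. For unit vectors $v,v'$,
$$\Big\|\frac{Bv}{\|Bv\|}-\frac{Bv'}{\|Bv'\|}\Big\|^2\le\frac{\|B(v-v')\|^2}{\|Bv\|\,\|Bv'\|}.$$
This inequality and its analogue for $B^{-1}$ show that $\varkappa$ changes by a factor $1+O(\eta)$.

On $\mathcal E$, the perturbed condition is therefore $\tilde T>\psi(\varkappa\tilde Y)$, with $|\tilde T-T|,|\tilde Y-Y|\le s:=C\sqrt\eta$. By monotonicity, the outcome changes only if $(T+s,Y-s)$ satisfies the condition and $(T-s,Y+s)$ does not. The probability of this is at most the total variation distance between these two Gaussian vectors, which is $O(s)$. We sum over the pairs $(u,j)$. ∎

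*Proof of Theorem 1.* Put $B=(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})^{-1/2}$. Then $R=B\Sigma^{-1/2}$ whitens $\hat\Sigma$, so the test is run on $B\mathcal C$ and $x=R\tau$. Let $x'=\Gamma^{-1}(x)$.

Outside an event of probability $(d+1)\eta$, both (1) and $\|g\|\le\eta^{-1/2}$ hold. They imply $\|B^{\pm1}-I\|\le\eta$, $\|x-g\|\le2\sqrt\eta$ and $\|x'-g\|\le\varepsilon$. The test on $(\mathcal C,g)$ has size exactly $\alpha$.

Lemma 2(b) and Lemma 3 with $\gamma=0$ give the last two bounds. For the first, we may assume $\gamma:=8\sqrt d/L\le0.4$. Lemma 2(a) and Lemma 3 then bound the error by $C(\gamma+d^2\eta^{1/4})$. This is at most $C\gamma$, because $d\le L^2$. ∎

## B Proof of Theorem 2

We reduce the problem to counting Lagrange multipliers in a projection of integer data. We then build a system of $O(\log n)$ inequalities that has an extra positive multiplier with constant probability. Finally, we turn the system into an invertible matrix and take many copies. Throughout, $J=\lceil\log_2n\rceil$.

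### B.1 A counting model

Let $n^{-2/3}\le\pi\le d^{-2}$ and $\nu=n\pi$. Let $\xi$ equal each of $\pm e_1,\dots,\pm e_d$ with probability $\pi/2$, and $0$ otherwise. Set $h=A\xi$ for an invertible matrix $A$. We prove (2) for every such $\pi$. Theorem 2 is the case $\pi=d^{-2}$, since $\|\Sigma^{-1/2}h\|\le\pi^{-1/2}$.

Put $S=\sum_i\xi_i$ and $N=\sum_i\xi_i\xi_i^\top=\operatorname{diag}(N_j)$. If the covariance is known, put $N=\nu I$ instead. Let $Z_j=S_j/\sqrt{N_j}$, with $0/0=0$, and let
$$\hat v=\arg\min\{\tfrac12\|v-S\|_N^2:\ Av\ge0\}. \tag{4}$$
Only finitely many pairs $(S,N)$ can occur. Below, "all data" means all such pairs with every $N_j>0$.

**Lemma 4.** *Suppose that all $N_j>0$ and that some $\xi_i=0$. If at most $\bar l$ multipliers of (4) vanish, where $\bar l\ge1$, and if $\|\hat v\|_N^2>q_{\bar l}$, then the OST rejects.*

*Proof.* With the covariance matrix $ANA^\top/n$, we have $\|\Pi x\|=\|\hat v\|_N$, and the active set is the support of $A\hat v$. Complementary slackness gives $1\le l\le\bar l$.

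Centering replaces the whitened covariance $I$ by $V=I-xx^\top/n$, where $\|x\|^2\le\operatorname{tr}N<n$. Put $r=x-\Pi x$ and $\theta=(1-\|r\|^2/n)^{-1}\ge1$. Then $V\theta r=x-\theta\,\Pi x$. The vector $\theta r$ lies in the polar cone and is orthogonal to $\Pi x$. So the projection in the norm $\|\cdot\|_V$ is $\theta\,\Pi x$. Thus centering preserves the active set and does not decrease the statistic.

If $l\ge2$, the threshold is $\sqrt{q_l}\le\sqrt{q_{\bar l}}$. If $l=1$, the selected $u$ has all $V_{uj}\le0$, and the threshold is at most $\psi(0)=\sqrt{q_1}$. ∎

The number of nonzero $\xi_i$ is binomial, and is within total variation $d\pi$ of a Poisson variable with the same mean [17]. At this cost, we compute probabilities as if the counts of the $2d$ vectors $\pm e_j$ were independent $\mathrm{Poisson}(\nu/2)$ variables.

### B.2 Two circuits

A *circuit* is a sequence of gates $t_j=|\ell_j|$, where $\ell_j$ is a linear form in the inputs and earlier gates. A maximum, minimum or positive part costs one gate. Constant terms are not allowed, because we must describe a cone. The first circuit recovers the constant $1$ from integer data.

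**Lemma 5.** *There are a circuit with inputs $a,b$ and $O(\log n)$ gates, and a linear form $u$ in its inputs and gates, such that $u=\gcd(a,b)$ for all integers $1\le a,b\le n$.*

*Proof.* For an integer $p$ and $|q|\le L$, the expression $\max(-Lp_+,\min(q,Lp_+))$ equals $q$ if $p\ge1$, and $0$ otherwise. Hence branching between bounded values on a comparison of integers costs $O(1)$ gates.

Start from $(a,b,s)=(a,b,b)$, and repeatedly apply the first rule that fits:

1. If $b=0$, do nothing.
2. If $s\le a$, go to $(a-s,\,b,\,2s)$.
3. If $s>b$, go to $(a,\,b,\,s/2)$.
4. Otherwise, go to $(b,a,a)$.

The entries remain integers in $[0,2n]$, the entry $s$ remains of the form $2^ib$ with $i\geq0$, and $\gcd(a,b)$ is preserved.

Consider a state $(a,b,b)$ with $b>0$ and quotient $q=\lfloor a/b\rfloor$. After at most $\log_2(q+1)$ doublings we have $a<s$. From any state with $a<s$ and $s>b$, at most three steps halve $s$ and restore $a<s$. So one round of Euclid's algorithm takes at most $4\log_2(q+1)+1$ steps. There are $O(\log n)$ rounds, and the nonzero quotients have product at most $n$. After $O(\log n)$ steps, the first entry is the gcd. ∎

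The second circuit is the *folding chain* with inputs $(x,\theta)$:
$$t_0=|x|,\qquad t_j=|t_{j-1}-2^{J-j}\theta|\quad(1\le j\le J).$$
Let $k\in[1,n]$ be odd. At $(x,\theta)=(k,1)$, the gate $t_j$ is an odd integer in $[0,2^{J-j}]$ for every $j<J$. These gates therefore have locally constant signs, and $t_J=0$. Near $(k,1)$ we obtain
$$\ell_J=\pm(x-k\theta),\qquad\sum_{j<J}2^{J-j}t_j=2kx+\Big(\frac{4^J-1}3-k^2\Big)\theta. \tag{5}$$
The second identity follows by summing $t_{j-1}^2-t_j^2=2^{J-j+1}\theta\,t_{j-1}-4^{J-j}\theta^2$ over $j$.

### B.3 A creased half-space

Build a circuit with inputs $x_1,x_2,a,b,\sigma$ as follows. First compute $u$ by Lemma 5. Then, for $i=1,2$, add a full chain on $(x_i,u+\sigma)$, and a chain on $(x_i,u-\sigma)$ without its last gate. We call the last gates of the two full chains *crease gates*. The number of gates is $G\asymp\log n$.

Give the $j$-th gate of each chain the weight $2^{J-j}$. Choose positive weights for the gcd gates, from last to first, so that all weights satisfy
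$$w_j\ge2\sum_{i>j}w_i\,|\partial\ell_i/\partial t_j|. \tag{6}$$
Now treat the gates as free variables. With $v=(x_1,x_2,a,b,y)$, five-dimensional data $(S,N)$ and $\kappa>0$, consider
$$\min_{v,t,\sigma}\ \tfrac12\|v-S\|_N^2\quad\text{subject to}\quad t_j\ge\pm\ell_j\ \ (j\le G),\qquad y\ge\kappa\sum_jw_jt_j. \tag{7}$$
We call the data *good* if:

- $S_5<0$;
- $S_3$ and $S_4$ are positive and coprime;
- for $i=1,2$, the number $k_i:=S_i$ is positive and odd, and $4|N_1-N_2|\,k_i<N_i$.

Good data have probability at least $c$. Indeed, by the local limit theorem, each Poisson count takes each value within $\sqrt\nu/2$ of its mean with probability at least $c/\sqrt\nu$. Among these values, a constant fraction have $k_1,k_2$ odd and in $[1,\sqrt\nu/16]$, which implies the third condition. The second has constant probability because coprime pairs have positive density, and the first by symmetry.

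**Lemma 6.** *As $\kappa\to0$, the optimal $v$ in (7) tends to $(S_1,\dots,S_4,(S_5)_+)$. For good data and small $\kappa$, every multiplier vector of (7) has at least $G+3$ positive entries.*

*Proof.* Every feasible point has $y\ge0$, and any $(x_1,x_2,a,b)$ is feasible with some $y=O(\kappa)$. This gives the limit.

First fix the inputs and minimize $\sum_j w_jt_j$ subject to $t_j\ge\pm\ell_j$. Let $\lambda_j^\pm$ be the multipliers, and write $\lambda_j=\lambda_j^++\lambda_j^-$ and $\lambda_js_j=\lambda_j^+-\lambda_j^-$, with $|s_j|\le1$. Stationarity reads
$$\lambda_j=w_j+\sum_{i>j}\lambda_is_i\,\partial\ell_i/\partial t_j. \tag{8}$$
By (6) and backward induction, $0<\lambda_j<2w_j$. Hence $t_j=|\ell_j|=s_j\ell_j$ at the optimum. The weighted sum $\Xi$ of the circuit values is thus the value of this linear program, so it is a convex function of the inputs.

Now take good data in (7). The last constraint has multiplier $\Lambda=(y-S_5)/N_5>0$. After division by $\kappa\Lambda$, the other multipliers satisfy (8). Moreover, $\sigma$ minimizes $\Xi$ given the other inputs. At $(x_1,x_2,a,b)=(S_1,\dots,S_4)$ we have $u=1$, and (5) gives $\Xi=\text{const}+(k_1+k_2)|\sigma|$ for small $\sigma$. By convexity and continuity, the optimal $\sigma$ tends to $0$ with $\kappa$. So for small $\kappa$, all chain gates except the crease gates have the signs used in (5).

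By (8), the linear form $\sum_jw_jt_j-\sum_j\lambda_j(t_j-s_j\ell_j)$ does not depend on $t$. We may therefore evaluate it by substituting $t_j=s_j\ell_j$ recursively. By (5), it equals
$$\sum_{i=1}^2\big[4k_ix_i+\varsigma_i(x_i-k_i\sigma)\big]+\text{a linear form in }(a,b).$$
Here $\varsigma_i$ is, up to sign, the number $s_j$ of the $i$-th crease gate, and $\varsigma_i(x_i-k_i(u+\sigma))\ge0$ at the optimum. Stationarity in $x_i$ and $\sigma$ gives
$$x_i=k_i-\kappa\Lambda N_i(4k_i+\varsigma_i),\qquad \varsigma_1k_1+\varsigma_2k_2=0 .$$
Therefore
$$0\le\sum_i\varsigma_i\big(x_i-k_i(u+\sigma)\big)=-\kappa\Lambda\big[4(N_1-N_2)\varsigma_1k_1+N_1\varsigma_1^2+N_2\varsigma_2^2\big].$$
Since $|\varsigma_1k_1|=|\varsigma_2k_2|$, it follows that $|\varsigma_i|\le4|N_1-N_2|k_i/N_i<1$ for $i=1,2$. So both multipliers of each crease gate are positive. Every other gate has at least one positive multiplier, and $\Lambda>0$. ∎

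### B.4 From the system to an invertible matrix

Fix $\kappa$ small enough for all data. For any $D\ge2G+1$, write the constraints of (7) as $D$ inequalities $Ev+Ht\ge0$, repeating the last one if necessary. Here $t\in\mathbb R^{G+1}$ now includes $\sigma$.

The system has a strictly feasible point. Also, $Ht\ge0$ implies $t=0$. Indeed, for $v=0$ all gates and all forms $\ell_j$ must vanish, and then so does $\sigma$.

Split $D$ coordinates into $5$ *visible*, $G+1$ *hidden* and $D-G-6$ *spare* ones. Subscripts $\mathrm v,\mathrm h,\mathrm s$ denote these parts.

**Lemma 7.** *There is an invertible $D\times D$ matrix $A$ with the following property. For all data with $S_{\mathrm h}\ne0$, problem (4) has at least $G+1+\mathbf 1\{S_5<0\}+\mathbf 1\{\text{good}\}$ positive multipliers, and*
$$\|\hat v\|_N^2\ge\sum_{j\text{ not hidden}}Z_j^2-\mathbf 1\{S_5<0\}Z_5^2-\frac1n .$$

*Proof.* Choose an invertible $Q$ such that none of the finitely many vectors $Q^\top N_{\mathrm h}^{-1}S_{\mathrm h}$ lies in a proper subspace spanned by rows of $H$. Almost every $Q$ will do. Put
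$$A=\big([E\ \ H\ \ 0]+\epsilon^2I\big)\operatorname{diag}\big(I,\,(\epsilon Q)^{-1},\,I\big),$$
which is invertible for small $\epsilon>0$. Write $\hat v=(v,\epsilon Qt,r)$. The constraints become $Ev+Ht+\epsilon^2(v,t,r)\ge0$.

Let $\epsilon\to0$. Since $\|\hat v\|_N\le\|S\|_N$, the vector $Ht$ is bounded below, and so $t$ is bounded. The multipliers $\lambda$ satisfy
$$E^\top\lambda+\epsilon^2\lambda_{\mathrm v}=N_{\mathrm v}^{-1}(v-S_{\mathrm v}),\qquad H^\top\lambda+\epsilon^2\lambda_{\mathrm h}=\epsilon Q^\top N_{\mathrm h}^{-1}(\epsilon Qt-S_{\mathrm h}),\qquad \epsilon^2\lambda_{\mathrm s}=N_{\mathrm s}^{-1}(r-S_{\mathrm s}).$$
Pairing the first two equations with a strictly feasible point shows that $\lambda$ is bounded. Hence $r\to S_{\mathrm s}$, and every limit point of $(v,t,\lambda)$ satisfies the optimality conditions of (7). With Lemma 6, this gives the bound on the norm.

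For the count, pass to a subsequence along which everything converges and the support $\mathcal I$ of $\lambda$ is constant.

- Dividing the second equation by $\epsilon$ shows that the rows of $H$ indexed by $\mathcal I$ span a space containing $Q^\top N_{\mathrm h}^{-1}S_{\mathrm h}$. By the choice of $Q$, they have rank $G+1$.
- If $S_5<0$, the limit of $\lambda$ is nonzero and satisfies $H^\top\lambda=0$. These rows are then dependent, so $|\mathcal I|\ge G+2$.
- For good data, Lemma 6 gives $|\mathcal I|\ge G+3$.

Since there are finitely many data, one small $\epsilon$ works for all of them. ∎

### B.5 Many copies

Let $A$ be block diagonal with $m=\lfloor d/(2G+1)\rfloor\asymp d/\log n$ blocks from Lemma 7, whose sizes sum to $d$. There are $d_0=d-m(G+6)\ge d/3$ spare coordinates. Put $T=\sum_{j\text{ spare}}(Z_j^2-1)$, and let $Y$ be the sum over the blocks of
$$\sum_{j=1}^4(Z_j^2-1)+\mathbf 1\{S_5\ge0\}(Z_5^2-1)+\mathbf 1\{\text{good}\}.$$
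Outside an event of probability $O(d\nu^{-1/2})$, Lemmas 4 and 7 apply, with a bound $\bar l\in[d_0,d_0+5m]$ that satisfies
$$\|\hat v\|_N^2-\bar l\ge T+Y-1 .$$
The Berry–Esseen theorem gives $q_k\le k-\Phi^{-1}(\alpha)\sqrt{2k}+C$. So the OST rejects whenever
$$T+Y>-\Phi^{-1}(\alpha)\sqrt{2d_0}+C(1+m/\sqrt d).$$

In the Poisson model the $Z_j$ are independent and symmetric, with bounded sixth moments. They satisfy $\mathbb EZ_j^2=1+O(1/\nu)$, $\operatorname{Var}Z_j^2=2+O(1/\nu)$ and $\mathbb P(S_j=0)=O(\nu^{-1/2})$. Thus $T$ and $Y$ are independent, $\mathbb EY\ge cm$, and $\operatorname{Var}Y\le Cm$. Apply Berry–Esseen to $T$, and then expand $\Phi$ to second order around the mean of its argument:
$$\mathbb P(\text{reject})\ge\mathbb E\,\Phi\Big(\Phi^{-1}(\alpha)+\frac Y{\sqrt{2d_0}}\Big)-\frac C{\sqrt d}-\frac{Cm}d\ \ge\ \Phi\Big(\Phi^{-1}(\alpha)+\frac{cm}{\sqrt d}\Big)-\frac C{\sqrt d}-\frac{Cm}d .$$
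The errors $d\pi$ and $d\nu^{-1/2}$ have been absorbed into $C/\sqrt d$. This is (2). ∎

## C Proof of Theorem 3

We first show that it suffices to find a matrix $A$ with positive entries. The last inequality of (7), which pushes all gates down, is then unavailable. Each gate will instead be pushed down by its own data. This push has the wrong sign half of the time, so we use redundant copies. Its strength is random, so the circuit measures it and moves the crease accordingly. "Polylog" means at most $(\log n)^C$.

### C.1 Diagonal kernels

Let $P$ give mass $p=n^{-1/3}$ to each of the letters $1,\dots,d$, and the rest to the letter $0$. Put $k_u(X,X')=A_{uX}\mathbf 1\{X=X'\ne0\}$. The squared MMD of $k_u$ is $\sum_{j\ge1}A_{uj}(P_j-Q_j)^2$. So $k_u$ is positive definite and characteristic if $A$ has positive entries.

We have $h=A\xi$ with $\xi_j=(\mathbf 1_{X=j}-\mathbf 1_{Y=j})(\mathbf 1_{X'=j}-\mathbf 1_{Y'=j})$. Under $Q=P$ and for large $n$,
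$$\|\xi\|^2\le2,\qquad\operatorname{Cov}\xi=4p^2(1-p)^2I+4p^4(\mathbf 1\mathbf 1^\top-I)\succeq3p^2I.$$
The problem is therefore regular for every invertible $A$.

Replace $\xi$ by $0$ whenever it has two nonzero entries. This changes the sample with probability at most $2d^2n^{-1/3}$. It yields the counting model of B.1 with $\pi\sim4n^{-2/3}$, in which we now work. The data satisfy $|S_j|\le N_j\le n$.

### C.2 Blocks

Let $\delta=n^{-3}$ and $f=(1,\delta,\delta)^\top$. A *block* is a triple of coordinates, and its last two coordinates are its *probes*. The projection of its data onto $\{f^\top v\ge0\}$ is
$$v^0=S+\lambda Nf,\qquad\lambda=\frac{(-f^\top S)_+}{f^\top Nf}.$$
We call the block *live* if $\lambda>0$. In that case $n^{-5}\le\lambda\le2$. The probes of $v^0$ are fractions with denominators at most $n^8$.

We call a block *readable* if $f^\top S\ne0$, $|N_2-\nu|\le\nu^{2/3}$ and $\gcd(N_2,N_3)\le\nu^{1/4}$. This has probability $1-O(n^{-c})$. For the last condition, note that $N_2$ has $\nu^{o(1)}$ divisors, and that by unimodality any $k$ divides $N_3$ with probability at most $1/k+C\nu^{-1/2}$.

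**Lemma 8.** *From the probes of $v^0$ in a readable block, one can compute $\lambda$ in polylog time. If the block is live, one can also compute $N$.*

*Proof.* Rounding gives $S_2,S_3$ and the remainders $\delta\lambda N_2,\delta\lambda N_3$. If these vanish, then $\lambda=0$. Otherwise they give $N_2/N_3=n_2/n_3$ in lowest terms, and $N_2/n_2$ is the integer nearest to $\lfloor\nu\rfloor/n_2$. This determines $N_2$, $N_3$ and $\lambda$.

The pair $(S_1,N_1)$ solves the linear equation $f^\top S+\lambda f^\top Nf=0$. Any integer solution $(S_1',N_1')$ in $[-n,n]\times[1,n]$ satisfies
$$(S_1-S_1')\big(N_1+\delta^2(N_2+N_3)\big)=(N_1-N_1')\big(S_1+\delta(S_2+S_3)\big).$$
Then $n^3$ divides $(S_1-S_1')(N_2+N_3)$, which forces $S_1'=S_1$ and hence $N_1'=N_1$. The extended Euclidean algorithm finds this unique solution. ∎

### C.3 The circuit

In this appendix a gate has the form $t=\max(-\ell,-\ell')$. Each of $\ell,\ell'$ is a combination, with positive coefficients, of at most two inputs or earlier gates. Negation, addition, scaling, maximum and minimum each cost $O(1)$ such gates.

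We use two coordinates $a,b$, and one block $\beta_0$ with probes $x=(x_1,x_2)$. Each gate also receives $J$ blocks of its own, called its *copies*, except that the final gate receives only one. The inputs of the circuit are $a$, $b$ and probes. Their *nominal* values are those in $v^0$, where $v^0=S$ outside the blocks.

We now call the data *good* if $S_a,S_b$ are positive and coprime, all blocks are readable, $\beta_0$ is live, and every gate has a live copy. For a circuit of polylog size, this has probability at least $c$. The description below refers to good data and to inputs near their nominal values.

**Digital computation.** Lemma 5 provides $u$, with nominal value $1$. We represent a bit $s$ by $su$. Boolean operations are then given by $\min$, $\max$ and $u-su$. Hence any polylog-time computation can be done with polylog many gates [18, Theorem 6.6].

To read a probe $z$, start from $r=z+(2^{J+1}+3^{-9J})u$. For $i=J+1,J,\dots,-20J$, compute the digit $su=\min(u,L(r-2^iu)_+)$, and subtract $2^isu$ from $r$. Because of the term $3^{-9J}$, the nominal value of $r$ is at distance at least $n^{-C}$ from every multiple of $2^{-20J}$. So when $L$ is a large enough power of $n$, the digits are exact and locally constant. They determine the nominal value of $z$ by continued fractions.

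Conversely, $\max(-Lsu,\min(x_i,Lsu))=s\,x_i$ multiplies $x_i$ by a bit. The nominal value of $x_i$ is nonzero. Thus all these gates are locally affine in $x$, with a locally constant gradient $\nabla t$. All their coefficients are at most $n^{C_1}$ for an absolute integer $C_1$. We put $W=n^{C_1+7}$, and give a gate at depth $k$, and its copies, the weight $w=W^{-k}$.

**Stage 1** computes $u$ and reads the nominal value $x^0$ of $x$. It computes a nonzero $\phi\in\mathbb Z^2$, with $O(\log n)$ digits, such that $\phi^\top x^0=0$. It outputs $\pm\phi^\top x$.

**Stage 2** takes the digits of $x$ from Stage 1 and reads the probes of all Stage 1 copies. Let $M$ be the probe part of the matrix $N-Nff^\top N/(f^\top Nf)$ of the block $\beta_0$. It satisfies $M\succeq I/2$. By Lemma 8, and by differentiating Stage 1 gate by gate, the rational number
$$\Theta=-\phi^\top M\sum_{\beta\text{ in Stage 1}}w_\beta\lambda_\beta\nabla t_\beta$$
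can be computed in polylog time. Stage 2 outputs $\pm\tilde\Theta u$, where $\tilde\Theta$ is $\Theta$ truncated to $K$ binary places. Its gates depend on $x$ only through bits, so they have $\nabla t=0$.

The $i$-th binary digit of a fraction can be found by modular exponentiation, in time polynomial in $\log i$ and the length of the fraction. We compute the digits in parallel, add them in a balanced tree with coefficients at most $1$, and restore the scale by doubling. The total depth then has a polylog bound $\Delta$ that does not depend on $K\le n$. We choose a polylog $K$ with
$$2^{-K}\le n^{-5}W^{-\Delta-1}/4. \tag{9}$$

**The final gate** is $t_*=|\rho|$, where $\rho=\phi^\top x-\kappa\tilde\Theta u$ and $0<\kappa\le1$.

### C.4 The inequalities

For a copy $\beta$, put $t_\beta=f^\top v_\beta/(\kappa w_\beta)$. This copy *owns* the following rows:

- $\kappa(t_\beta+\ell)\ge0$, for each of the two forms $\ell$ of its gate and each way of replacing the gates in $\ell$ by copies;
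- $\kappa(t_\beta+L_0a)\ge0$, where $L_0/2$ exceeds the absolute value of every gate on inputs bounded by $2n$.

The block $\beta_0$ owns the row $f^\top v_{\beta_0}\ge0$. All coefficients are non-negative. Repeating rows and appending zero columns gives a square matrix $A_0$ of any size above some polylog $D$.

**Lemma 9.** *As $\kappa\to0$, the solution of (4) for $A_0$ tends to $v^0$. For small $\kappa$, every multiplier vector has at least $\#\{\text{live blocks}\}+\mathbf 1\{\text{good}\}$ positive entries.*

*Proof.* The rows converge to non-negative combinations of the forms $f^\top v_\beta$, and a positive multiple of each such form occurs. The all-ones vector is strictly feasible in the limit. As in Lemma 7, the multipliers are bounded and the optimality conditions pass to the limit. Hence $\hat v\to v^0$.

Let $\mu_r$ be the multiplier of row $r$, and let $\mu_\beta$ be the total over the rows owned by $\beta$. In the form $\ell$ of row $r$, let $a_{r\beta}\ge0$ be the coefficient of $t_\beta$, and let $b_r\in\mathbb R^2$ be the coefficient of $x$. Stationarity in the first coordinate of a copy gives
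$$\mu_\beta+\sum_r\mu_ra_{r\beta}=w_\beta\tilde\lambda_\beta,\qquad \tilde\lambda_\beta:=\frac{\hat v_{\beta,1}-S_{\beta,1}}{N_{\beta,1}}\to\lambda_\beta. \tag{10}$$
In particular, $\mu_\beta\le3w_\beta$. Only deeper copies contribute to the sum in (10), and there are fewer than $n$ of them. So the sum is at most $3n^{C_1+1}w_\beta/W=3n^{-6}w_\beta$. Hence every live copy has $\mu_\beta>0$. Likewise, the multiplier of $\beta_0$ tends to $\lambda_{\beta_0}$.

Now take good data. A copy that is not live has $t_\beta\to\infty$. A live copy has a tight row, so $t_\beta$ equals the largest lower bound imposed by its rows. By induction on depth, every live copy equals the value of its gate at the optimal inputs. All rows that involve a copy that is not live are slack, as are all rows that involve $L_0$.

Consider a row with $\mu_r>0$, owned by a copy $\beta$ of a gate other than the final one. Evaluated along the circuit, $t_\beta+\ell$ is non-negative, locally affine in $x$, and zero at the optimum. Its gradient therefore vanishes:
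$$\nabla t_\beta+b_r+\sum_{\beta'}a_{r\beta'}\nabla t_{\beta'}=0 .$$
For the rows $t_*\pm\rho\ge0$ we have $b_r+\sum_{\beta'}a_{r\beta'}\nabla t_{\beta'}=\pm\phi$. Let $\mu^\pm$ be their total multipliers. Multiplying these identities by $\mu_r$, summing, and using (10) yields
$$\sum_r\mu_rb_r=(\mu^+-\mu^-)\phi-\sum_{\beta\text{ in Stage 1}}w_\beta\tilde\lambda_\beta\nabla t_\beta .$$
Stationarity in the block $\beta_0$, together with $f^\top\hat v_{\beta_0}=0$, gives $x=x^0+\kappa M\sum_r\mu_rb_r$. Therefore
$$\rho/\kappa=(\mu^+-\mu^-)\,\phi^\top M\phi+\Theta-\tilde\Theta+o(1).$$

Suppose that $\mu^-=0$. Then $\mu^+\ge n^{-5}W^{-\Delta-1}-o(1)$ by (10). Since $\phi^\top M\phi\ge1/2$, (9) gives $\rho>0$. But $\mu^+>0$ requires $|\rho|+\rho=0$, a contradiction. The case $\mu^+=0$ is symmetric. So the final block owns at least two positive multipliers. ∎

Fix $\kappa$ small enough for all data, and replace $A_0$ by $A_0+\epsilon(I+\mathbf 1\mathbf 1^\top)$. For small $\epsilon>0$, this matrix is invertible and has positive entries. By the same limiting argument, the count in Lemma 9 persists, and $\|\hat v\|_N^2\ge\|v^0\|_N^2-1/n$.

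### C.5 Many copies

Take the direct sum of $m=\lfloor d/D\rfloor$ matrices $A_0$ whose sizes sum to $d$, and apply the perturbation just described to the whole $d\times d$ matrix. For each block put $Z_\beta=f^\top S_\beta/(f^\top N_\beta f)^{1/2}$. With $\bar l=d-\#\text{live}-\#\text{good}$, we obtain
$$\|\hat v\|_N^2-\bar l\ \ge\ \Big[\sum_j(Z_j^2-1)-\sum_\beta\mathbf 1\{Z_\beta<0\}(Z_\beta^2-1)\Big]+\#\text{good}-1 .$$
Given $N$, each $Z_j$ and each $Z_\beta$ is a normalized sum of independent signs. In the Poisson model, the bracket is thus a sum of at most $d$ independent terms, each with bounded variance and mean $O(\nu^{-1/2})$. Hence it is $O_{\mathbb P}(\sqrt d)$.

If $d\ge D^3$, then $m/\sqrt d\to\infty$, and $\#\text{good}\ge cm$ with probability tending to one. Since $q_{\bar l}\le\bar l+C\sqrt d$, Lemma 4 completes the proof. ∎

## D Other proofs

### D.1 Proof of Lemma 1

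We use Yurinskii's coupling [19, Chapter 10, Theorem 10]. Let $X_i\in\mathbb R^d$ be independent and centered, let $s>0$, and put $b=ds^{-3}\sum_i\mathbb E\|X_i\|^3$. Then $\sum_iX_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3s$ with probability at most $Cb(1+|\log b|/d)$.

Take $X_i=\Sigma^{-1/2}h(z_i)/\sqrt n$ and $3s=\eta=n^{-1/30}$. Then $b\le27d^2n^{-1/15}\le n^{-1/25}$ for large $n$. The expected Frobenius norm of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$ is at most $\sqrt d\,n^{-1/6}+d/n$. By the coupling and Markov's inequality, each condition in (1) fails with probability $o(\eta)$. ∎

### D.2 Proof of Theorem 4

We use the notation of Appendix A. Condition on the data and on $g$, and assume that (1) holds and $\|g\|\le\eta^{-1/2}$. Then $R\tilde\tau\sim\mathcal N(\sqrt{1-\zeta^2}\,x,\zeta^2I)$. So $x'=\Gamma^{-1}(R\tilde\tau)$ has density
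$$v\mapsto\varphi_\zeta\big(\Gamma(v)-\sqrt{1-\zeta^2}\,x\big)\,|\det\Gamma'(v)|,$$
where $\varphi_\zeta$ is the density of $\mathcal N(0,\zeta^2I)$.

Put $g_0=\sqrt{1-\zeta^2}\,g$. On the ball $\|v-g_0\|\le1$, the argument of $\varphi_\zeta$ is within $C\sqrt\eta$ of $v-g_0$. There the density is at least
$$(1-2\eta)^d\,e^{-C\sqrt\eta/\zeta^2}\,\varphi_\zeta(v-g_0).$$
The ball has $\mathcal N(g_0,\zeta^2I)$-probability at least $1-d\zeta^2$. Averaging over $g$, the law of $x'$ is within total variation $Cd\eta^{1/6}$ of $\mathcal N(0,I)$. Couple $x'$ so that it equals a standard normal vector outside an event of this probability, and apply Lemma 3 with $\gamma=0$. ∎

### D.3 Proofs of the remarks

*Remark 1.* The conditional chi-squared test projects the scaled sample moments onto the negative orthant, in the metric of their covariance. It compares the squared distance with $q_r$, where $r$ is the number of zero entries of the projection. Use the moment functions $\Sigma^{-1}h$, with $h$ from Theorem 2 and $N=\nu I$. By Moreau's decomposition, the squared distance is $\|\hat v\|_N^2$, and the projection is $-\sqrt n$ times the multiplier vector of (4). Hence $r\le\bar l$, and B.5 applies unchanged. ∎

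*Remark 2.* Use the model of C.1 with the matrix $A$ from Appendix B. Attach to each observation an independent label, uniform on $\{1,\dots,n^2\}$. To every kernel, add $\Lambda$ times the indicator that both the letters and the labels agree, where $\Lambda>n^2\max_{u,j}|A_{uj}|$. The kernels are then strictly positive definite, and hence characteristic. With probability at least $1-4/n$, the added term vanishes on all $4n$ evaluated pairs. So (1) holds with $\eta=2n^{-1/30}$, and (2) is preserved. ∎
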